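# Branch-and-bound with the convex, polyhedral and non-convex relaxations for the random chance-constrained binary knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chance-constrained binary knapsack problem (CKP) with independent normal weights has three known continuous relaxations: a convex, a polyhedral and a non-convex one. We ask how the choice among them affects the size of the branch-and-bound tree on random instances. Our model ranges from uncorrelated to subset-sum instances. With the non-convex relaxation, the tree has polynomial size over the whole range, for every choice of branching variables. With the convex relaxation, it has size $\exp(\Theta(\sqrt n))$ on uncorrelated instances and $\exp(\Theta(n))$ on subset-sum instances, and we determine the order of the exponent everywhere in between. The polyhedral relaxation gives polynomial trees until profits and mean weights agree to within order $n^{-1/2}$. In that window, we characterize exactly when its trees are exponential. All lower bounds allow branching on arbitrary disjunctions.

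## 1. Introduction

The binary knapsack problem (BKP) asks for a most profitable subset of the items $N=\{1,\dots,n\}$ whose weight does not exceed a capacity $b$. Although it is NP-hard, its random instances are easy for branch-and-bound. Lueker (1982) proved that the expected additive gap of the linear relaxation is $O(\log^2 n/n)$ for uniform data. Goldberg and Marchetti-Spaccamela (1984) turned this estimate into an algorithm that runs in polynomial time with probability close to one. Dey et al. (2023a) and Borst et al. (2023) showed that ordinary branch-and-bound builds polynomial trees on random binary linear programs with a fixed number of constraints.

When the weights are uncertain, one may require that the chosen items fit with probability at least $\rho\in(1/2,1)$. Let item $j$ have profit $c_j>0$ and an independent weight with distribution $\mathcal N(a_j,\sigma_j^2)$, and put $s_j=(\Phi^{-1}(\rho)\sigma_j)^2$. Writing $c(S)=\sum_{j\in S}c_j$, and likewise for other vectors, we obtain

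$$\text{CKP:}\qquad z_{OPT}=\max\{c(S):F(S)\le b,\ S\subseteq N\},\qquad F(S)=a(S)+\sqrt{s(S)}.$$

Algorithms for the CKP were given by Goyal and Ravi (2010), Han et al. (2016) and Ryu and Park (2021), among others.

Kim and Lee (2024) compared three continuous relaxations of the CKP. Each has the form $z_R=\max\{c\cdot x:x\in\mathcal P_R\}$ with $\mathcal P_R=\{x\in[0,1]^n:g_R(x)\le b\}$, where

$$g_C(x)=a\cdot x+\sqrt{\textstyle\sum_{j}s_jx_j^2},\qquad g_P(x)=\int_0^1F(\{j:x_j>y\})\,dy,\qquad g_{NC}(x)=a\cdot x+\sqrt{s\cdot x}.$$

The *convex relaxation* is the usual second-order cone program. The *polyhedral relaxation* consists of all polymatroid inequalities of Atamtürk and Narayanan (2008), written here through the greedy formula of Edmonds (1970). The *non-convex relaxation* comes from a formulation of Goyal and Ravi (2010).

Kim and Lee proved that $z_{NC}\le z_P\le z_C$ and $z_{NC}\le 2z_{OPT}$, and they computed $z_{NC}$ in polynomial time. In their experiments, $z_P$ and $z_{NC}$ were close except on subset-sum instances, where $c=a$. Large subset-sum instances were also the hardest for a commercial solver.

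In this paper, we ask whether the polynomial tree size of the random BKP survives the chance constraint, and whether the answer depends on the relaxation. We are not aware of earlier work on this question. For independent random coefficients, the bounds on Pareto sets of Röglin and Teng (2009) and Moitra and O'Donnell (2012) make dynamic programming efficient, but they do not compare relaxations. The lower bounds of Chvátal (1980), Dadush and Tiwari (2020) and Dey et al. (2023b) concern other, linear, problems.

Our model has a parameter $\eta\in[0,1]$ that measures how far the mean weights are from the profits. The case $\eta=1$ includes uncorrelated instances, and $\eta=0$ gives subset-sum instances. We prove that the following statements hold with probability tending to one.

- With the non-convex relaxation, branch-and-bound solves the CKP in polynomial time for every $\eta$ (Theorem 1). This includes subset-sum instances, whose deterministic counterparts are the classical hard examples of Chvátal (1980).
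- With the convex relaxation, the tree size is $\exp(\Theta(\min\{n,\sqrt n/\eta\}))$ (Theorem 2). The polynomial bound for random linear programs thus fails for a single second-order cone constraint.
- With the polyhedral relaxation, the tree is polynomial when $\eta\sqrt n$ exceeds a constant (Theorem 3). When $\eta\sqrt n$ converges, the tree is exponential if and only if an explicit univariate function lies above its convex envelope at the capacity ratio (Theorem 4). This happens for the real-valued version of the standard subset-sum generator at half capacity.

Section 2 introduces the model and the tools for bounding trees. Sections 3, 4 and 5 treat the non-convex, convex and polyhedral relaxations, respectively. Section 6 concludes.

## 2. Random instances and branch-and-bound trees

Let $V\subset\mathbb R^3$ be a connected open set contained in $[1/\Lambda,\Lambda]^3$ for some $\Lambda>1$. Let $f$ be a bounded probability density that is positive and continuous on $V$ and zero elsewhere. We draw $v_j=(c_j,d_j,s_j)$, $j\in N$, independently from $f$ and set

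$$a_j=(1-\eta)c_j+\eta d_j,\qquad b=\beta\,a(N),\qquad h=\eta+n^{-1/2}.$$

Here $\beta\in(0,1)$ is fixed, while $\eta\in[0,1]$ may depend on $n$. We always take $n$ sufficiently large. Unless stated otherwise, constants depend only on $f$ and $\beta$, and not on $\eta$. Since $F(S)\le2\Lambda|S|$, we have $z_{OPT}=\Theta(n)$.

We use two measures of tree size for each $R\in\{C,P,NC\}$.

For upper bounds, consider branch-and-bound that fixes one variable at each branching. The bound of a node is the maximum of $c\cdot x$ over the points of $\mathcal P_R$ that respect its fixings, and an open node of largest bound is always processed next. Let $T_R$ be the *largest* number of nodes created, over all choices of branching variables and all ways of breaking ties.

For lower bounds, let $L_R$ be the *smallest* number of convex sets $Q_1,Q_2,\dots$ that cover $\{0,1\}^n$ and satisfy

$$c\cdot x\le z_{OPT}\qquad\text{for all }i\text{ and all }x\in Q_i\cap\mathcal P_R .$$

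The leaves of any completed tree form such a cover, whatever linear disjunctions, node order and initial incumbent are used. In particular, $L_R\le T_R$.

### 2.1. Properties of a typical instance

For $u\in\mathbb R^3$, let $x^u\in\{0,1\}^n$ be the indicator vector of $\{j:u\cdot v_j>0\}$, and define

$$D_u(x)=\sum_{j\in N}\big((u\cdot v_j)^+-(u\cdot v_j)x_j\big)=\sum_{j\in N}|u\cdot v_j|\,|x_j-x^u_j|,\qquad x\in[0,1]^n .$$

This affine function will serve as a total reduced cost. Let $\mathcal X(\Delta)$ be the set of all $x\in\{0,1\}^n$ such that $D_u(x)\le\Delta$ for some unit vector $u$.

Counting solutions of small reduced cost is the method of Goldberg and Marchetti-Spaccamela (1984), Dey et al. (2023a) and Borst et al. (2023). In their linear setting, one dual solution serves the entire tree. Here each node will have its own vector $u$, so we need estimates that hold for all $u$ at once.

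A *net* of a subset of the unit sphere is a set of $O(n^4)$ of its points that approximates it within distance $n^{-2}$. Replacing $u$ by its net point changes each $u\cdot v_j$ by at most $2\Lambda n^{-2}$.

**Proposition 1.** *There is a constant $C$ such that the following hold with probability $1-o(1)$.*

*(a) No plane through the origin contains three of the $v_j$. For every unit vector $u$ and every $w>0$, at most $C(nw+\log n)$ items satisfy $|u\cdot v_j|\le w$.*

*(b) For every $\Delta\ge0$, we have $|\mathcal X(\Delta)|\le n^C\exp(C\sqrt{n\Delta})$.*

*Proof.* Since $f$ and $V$ are bounded, the density of $u\cdot v_1$ is at most a constant $C_0$ for all unit vectors $u$.

(a) The first claim holds almost surely. Fix a net point $u$ and a width $w=2^i\log n/n$ with integer $i\ge0$. The number of items with $|u\cdot v_j|\le w$ is binomial with mean at most $2C_0nw$. By the Chernoff bound, it is $O(nw)$ except with probability $n^{-6}$. Take a union bound over the net and the $O(\log n)$ relevant values of $i$. For arbitrary $u$ and $w$, the items to be counted lie in one of these slabs of width $O(w+\log n/n)$.

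(b) Let $\Delta=2^i/n\le 2n$ with integer $i\geq 0$. Every $x\in\mathcal X(\Delta)$ satisfies $D_u(x)\le(1+2\Lambda)\Delta$ for some net point $u$. For a fixed $u$ and $\theta=\sqrt{n/\Delta}$, the expected number of such $x$ is at most

$$e^{\theta(1+2\Lambda)\Delta}\;\mathbb E\prod_{j\in N}\big(1+e^{-\theta|u\cdot v_j|}\big)\le e^{\theta(1+2\Lambda)\Delta}\Big(1+\frac{2C_0}{\theta}\Big)^n=\exp\big(O(\sqrt{n\Delta})\big).$$

Sum over the net, apply Markov's inequality with an extra factor $n$, and take a union bound over $i$. The other values $\Delta\le n$ follow by monotonicity, and the claim is trivial for $\Delta>n$. ∎

We also need many items near each plane that cuts through the data. Put $\alpha=\min\{\beta,1-\beta\}/(2\Lambda^2)$. Call $u$ *balanced* if $x^u$ has between $\alpha n$ and $(1-\alpha)n$ ones.

We use the following theorem of Lueker (1998). There is an absolute constant $C_L$ such that, for $0<\epsilon<1/2$, any $k\ge C_L\log(1/\epsilon)$ independent uniform variables on $[-1,1]$ have the following property with probability at least $1-\epsilon$: every number in $[-1/2,1/2]$ is within $\epsilon$ of one of their subset sums.

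**Proposition 2.** *There is a constant $C$ such that, with probability $1-o(1)$, every balanced unit vector $u$ has the following properties.*

*(a) If $C\log n/n\le w\le1$, then at least $nw/C$ items satisfy $0<u\cdot v_j\le w$, and at least $nw/C$ items satisfy $-w\le u\cdot v_j<0$.*

*(b) There is a set $J$ of at most $C\log n$ items, all with $|u\cdot v_j|\le C\log n/n$, with the following property. For every $r\in[-3\Lambda,3\Lambda]$, flipping some coordinates of $x^u$ in $J$ changes the profit by an amount within $n^{-2}$ of $r$.*

*Proof.* By the uniform law of large numbers for half-spaces, we may assume that every balanced unit vector lies in the compact set

$$U=\{u:\|u\|=1,\ \alpha/2\le\mathbb P(u\cdot v_1>0)\le1-\alpha/2\}.$$

For $u\in U$, the plane $u^\perp$ meets $V$, because $V$ is connected. By compactness, $f$ is bounded below by a positive constant on a ball of constant radius centered on $u^\perp$. Since $(\pm1,0,0)\notin U$, the singular values of the map $v_1\mapsto(c_1,u\cdot v_1)$ are bounded away from zero on $U$. Hence there are constants $f_0,\varrho>0$ such that, for every $u\in U$, the density of $(c_1,u\cdot v_1)$ is at least $f_0$ on some square $[\bar c-\varrho,\bar c+\varrho]\times[-\varrho,\varrho]$.

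Fix a point $u$ of a net of $U$, and let $A$ be a large constant.

(a) Let $w=2^iA\log n/n\le\varrho$ with integer $i\ge0$. Each of the two events $w/2\le\pm u\cdot v_1\le w$ has probability at least $f_0\varrho w$. Each therefore occurs for at least $f_0\varrho nw/2$ items, except with probability $n^{-6}$. When $u$ moves by at most $n^{-2}$, these items stay on their side of the plane and within distance $2w$ of it. A union bound and monotonicity in $w$ give (a).

(b) Let $w=A\log n/n$. The law of $(c_1,u\cdot v_1)$ is a mixture in which the uniform laws on

$$B^-=[\bar c-\varrho,\bar c+\varrho]\times[-2w,-w]\quad\text{and}\quad B^+=[\bar c-\varrho/2,\bar c+\varrho/2]\times[w,2w]$$

each have weight $f_0\varrho w$. Reveal which component each item comes from. Except with probability $O(n^{-6})$, we can form $k=\lfloor f_0\varrho nw/2\rfloor$ disjoint pairs $(i,j)$, with $i$ from the first component and $j$ from the second. Let $J$ consist of these items.

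Flipping a pair changes the profit by $c_i-c_j$. Given $c_j$, this difference is uniform on an interval of length $2\varrho$ that contains $[-\varrho/2,\varrho/2]$. Except with probability $O(n^{-6})$, at least $k/4$ of the differences fall in the smaller interval. Given which ones do, they are independent and uniform on it.

Split these differences evenly into $M=\lceil12\Lambda/\varrho\rceil$ groups, and apply Lueker's theorem to each group with $\epsilon=n^{-6}$. Each group then approximates $r/M$ within $\varrho n^{-6}/2$, simultaneously for all $|r|\le3\Lambda$. The total error is below $n^{-2}$. As in (a), the same set $J$ serves all vectors within $n^{-2}$ of $u$, and a union bound over the net completes the proof. ∎

We call an instance *typical* if it has the properties in Propositions 1 and 2. This event has probability $1-o(1)$ and does not depend on $\eta$. From now on, all instances are assumed to be typical.

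### 2.2. Upper and lower bounds on tree size

**Proposition 3.** *Suppose that every node with bound at least $z_{OPT}$ admits a point $x\in[0,1]^n$ respecting its fixings and a vector $u\ne0$ such that $D_u(x)\le\Delta\|u\|$. Then $T_R\le n^{O(1)}\exp(O(\sqrt{n\Delta}))$.*

*Proof.* Until an optimal solution is found, some open node has bound at least $z_{OPT}$. Afterwards, nodes with smaller bounds are pruned. Hence only nodes with bound at least $z_{OPT}$ are branched on.

Since $D_u$ is affine, the subcube of each such node has a vertex in $\mathcal X(\Delta)$. The nodes containing a given binary vector form a path, which includes at most $n$ branched nodes. Thus $T_R\le1+2n|\mathcal X(\Delta)|$, and Proposition 1(b) applies. ∎

The lower bounds exploit the convexity of the leaves, as do those of Dadush and Tiwari (2020) and Dey et al. (2023b). We locate the centroid of a large leaf with the standard level-1 inequality (see O'Donnell, 2014), whose proof we include.

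**Proposition 4.** *Let $X$ be a random binary vector whose coordinates $X_j$, $j\in K$, are independent with means $p_j$. Let $\mathcal E$ be an event of positive probability on which $c\cdot X>z_{OPT}$. Then some convex combination $x$ of the values that $X$ takes on $\mathcal E$ satisfies*

$$g_R(x)>b\qquad\text{and}\qquad\sum_{j\in K}(x_j-p_j)^2\le\frac12\log\frac{L_R}{\mathbb P(\mathcal E)}.$$

*Proof.* For some set $Q_i$ of a smallest cover, the event $\mathcal E'=\mathcal E\cap\{X\in Q_i\}$ has probability at least $\mathbb P(\mathcal E)/L_R$. Let $x=\mathbb E[X\mid\mathcal E']$. Then $x\in Q_i$ and $c\cdot x>z_{OPT}$, so $g_R(x)>b$.

Put $y_j=4(x_j-p_j)$. Jensen's inequality and Hoeffding's lemma give

$$\exp\Big(\sum_{j\in K}y_j(x_j-p_j)\Big)\le\frac{\mathbb E\exp\big(\sum_{j\in K}y_j(X_j-p_j)\big)}{\mathbb P(\mathcal E')}\le\frac{\exp\big(\sum_{j\in K}y_j^2/8\big)}{\mathbb P(\mathcal E')}.$$

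Taking logarithms proves the second inequality. ∎

## 3. Polynomial-size trees for the non-convex relaxation

We start from the linearization used by Kim and Lee (2024, Proposition 6). For $\tau>0$, let

$$\ell_\tau(x)=\sum_{j\in N}\Big(a_j+\frac{s_j}{2\tau}\Big)x_j+\frac\tau2 .$$

Then

$$\ell_\tau(x)-g_{NC}(x)=\frac{(\tau-\sqrt{s\cdot x})^2}{2\tau}\ge0. \tag{1}$$

For $\mu>0$, define $u(\mu,\tau)=\big(1-\mu(1-\eta),\,-\mu\eta,\,-\mu/(2\tau)\big)$. Its inner product with $v_j$ is the reduced cost $c_j-\mu(a_j+s_j/(2\tau))$.

**Proposition 5.** *Let $\hat x\in[0,1]^n$ satisfy $c\cdot\hat x\ge z_{OPT}$, and let $\tau=\sqrt{s\cdot\hat x}$. Then $\tau=\Theta(\sqrt n)$. Moreover, there are $\mu=\Theta(1)$, a balanced vector $u$ with $\|u\|=\Theta(h)$, and $z\le z_{NC}$ such that $|c\cdot x^u-z|\le2\Lambda$ and*

$$c\cdot x+D_u(x)-z=\mu\,(\ell_\tau(x)-b)\qquad\text{for all }x\in[0,1]^n. \tag{2}$$

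*If $\hat x$ is optimal for the non-convex relaxation, then $z=z_{NC}$.*

*Proof.* The estimate of $\tau$ follows from $z_{OPT}=\Theta(n)$. Let $z$ be the value of the fractional knapsack problem $\max\{c\cdot x:\ell_\tau(x)\le b,\ x\in[0,1]^n\}$. By (1), $z\le z_{NC}$. Equality holds when $\hat x$ is optimal for the non-convex relaxation, since $\ell_\tau(\hat x)=g_{NC}(\hat x)$.

We have $\ell_\tau(\mathbf 0)<b<\ell_\tau(\mathbf 1)$. The greedy rule of Dantzig (1957) therefore gives an optimal solution $\bar x$ with $\ell_\tau(\bar x)=b$ and a critical item $i$. For $\mu=c_i/(a_i+s_i/(2\tau))=\Theta(1)$ and $u=u(\mu,\tau)$, it satisfies $D_u(\bar x)=0$. The function $c\cdot x+D_u(x)-\mu\ell_\tau(x)$ is constant, and evaluating it at $\bar x$ gives (2).

By definition, $|u_2|+|u_3|=\Theta(h)$. The equation $u\cdot v_i=0$ gives $|u_1|=O(h)$, so $\|u\|=\Theta(h)$.

By Proposition 1(a), $\bar x$ and $x^u$ differ in at most two coordinates. This proves $|c\cdot x^u-z|\le2\Lambda$. It also gives $a\cdot x^u=\beta a(N)-O(\sqrt n)$, so $u$ is balanced. ∎

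We next bound the additive gap by an exchange argument in the manner of Lueker (1982). The factor $h$ in the bound is essential, because the reduced costs are also of order $h$.

**Proposition 6.** $z_{NC}-z_{OPT}=O(h\log^2n/n)$.

*Proof.* Apply Proposition 5 to an optimal solution of the non-convex relaxation, and let $J$ be the set of Proposition 2(b) for $u/\|u\|$. Every binary $x$ that agrees with $x^u$ outside $J$ satisfies

$$D_u(x)\le\Delta_0:=C^2\|u\|\log^2n/n .$$

By Proposition 2(b), we can choose such an $x$ with $z_{NC}-\Delta_0-2n^{-2}\le c\cdot x\le z_{NC}-\Delta_0$. Then (1) and (2) give $g_{NC}(x)\le b$, so $x$ is feasible for the CKP. Since $h\ge n^{-1/2}$, the term $2n^{-2}$ is negligible. ∎

**Theorem 1.** *For a typical instance and every $\eta\in[0,1]$, we have $T_{NC}\le n^{O(1)}$. Branch-and-bound with the non-convex relaxation solves the CKP with polynomially many arithmetic operations, comparisons and square roots.*

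*Proof.* Let $\hat x$ solve the relaxation at a node with bound at least $z_{OPT}$, and apply Proposition 5 to $\hat x$. Since $\ell_\tau(\hat x)=g_{NC}(\hat x)\le b$, equation (2) and Proposition 6 give

$$D_u(\hat x)\le z_{NC}-z_{OPT}=O(\log^2n/n)\,\|u\| .$$

Proposition 3 now yields $T_{NC}\le n^{O(1)}$.

The relaxation at a node is solved as in Kim and Lee (2024). Indeed, if we linearize at a nonzero optimal solution of the node, the greedy solution on the free items is feasible by (1), and hence optimal. As $\tau$ varies, two ratios $c_j/(a_j+s_j/(2\tau))$ change order at most once. It therefore suffices to compute the longest feasible fractional prefix in each of $O(n^2)$ orders. ∎

## 4. Tree size for the convex relaxation

The convex relaxation gains capacity from every fractional variable. With $q(x)=\sum_js_jx_j(1-x_j)$, we have $g_{NC}(x)-g_C(x)=\sqrt{s\cdot x}-\sqrt{s\cdot x-q(x)}$. Hence, for $x\ne0$,

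$$\frac{q(x)}{2\sqrt{s\cdot x}}\le g_{NC}(x)-g_C(x)\le\frac{q(x)}{\sqrt{s\cdot x}}. \tag{3}$$

The gain from one variable is of order $n^{-1/2}$, and about $\sqrt n/h$ items have reduced costs that small. We show that this number governs the tree size.

**Proposition 7.** $T_C\le\exp(O(\sqrt n/h))$.

*Proof.* Let $\hat x\in\mathcal P_C$ solve the relaxation at a node with bound at least $z_{OPT}$. Apply Proposition 5 to $\hat x$, and put $y_j=\min\{\hat x_j,1-\hat x_j\}$. By (2) and (3), there is a constant $C_1$ such that

$$D_u(\hat x)\le z_{NC}-z_{OPT}+\frac{C_1}{\sqrt n}\sum_{j\in N}y_j .$$

The $j$-th term of $D_u(\hat x)$ is at least $|u\cdot v_j|y_j$. The items with $|u\cdot v_j|\ge2C_1/\sqrt n$ therefore contribute at most $D_u(\hat x)/2$ to the right-hand side. By Proposition 1(a), there are $O(\sqrt n/h)$ other items, and they contribute $O(1/h)$.

With Proposition 6, this gives $D_u(\hat x)=O(1/h)$. Proposition 3 then applies with $\Delta=O(1/h^2)$. ∎

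**Proposition 8.** $L_C\ge\exp(\Omega(\sqrt n/h))$.

*Proof.* Take $u$ and $J$ as in the proof of Proposition 6. Let $k=\lceil\epsilon\sqrt n/h\rceil$ for a small constant $\epsilon>0$. Then $\epsilon\sqrt n/2\le k\le\epsilon n+1$. The constants hidden in the $O$-terms below do not depend on $\epsilon$.

For small $\epsilon$, Proposition 2(a) provides sets $N^+,N^-\subseteq N\setminus J$ on the positive and negative sides of $u^\perp$. Each has $\lceil4\Lambda^2\rceil k$ items, all within distance $O(k/n)$ of the plane. Fix $K\subset N^-$ with $|K|=k$. Starting from $x^u$, we construct a random binary vector $X$ in three steps.

1. Replace the coordinates in $K$ by independent fair bits. The profit is now between $z_{NC}-2\Lambda$ and $z_{NC}+(k+2)\Lambda$.
2. Remove items of $N^+$, or add items of $N^-\setminus K$, one at a time until the profit is within $\Lambda$ of $z_{NC}$. This is possible because each of these sets has total profit at least $3\Lambda k$.
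3. Flip items of $J$, using Proposition 2(b), so that $z_{NC}<c\cdot X\le z_{NC}+3n^{-2}$.

Every outcome satisfies $c\cdot X>z_{OPT}$ and

$$D_u(X)=O(hk^2/n)=O(\epsilon k/\sqrt n).$$

By (2), every outcome also satisfies $\ell_\tau(X)\le b+O(\epsilon k/\sqrt n)$.

Suppose that $\log L_C\le k/4$. Let $x$ be the point of Proposition 4, with $\mathcal E$ the sure event. Since $\ell_\tau$ is affine, (1) gives $g_{NC}(x)\le b+O(\epsilon k/\sqrt n)$. Moreover,

$$q(x)\ge\frac1\Lambda\sum_{j\in K}\Big(\frac14-\big(x_j-\tfrac12\big)^2\Big)\ge\frac{k}{8\Lambda}.$$

By (3),

$$g_C(x)\le b+O\Big(\frac{\epsilon k}{\sqrt n}\Big)-\frac{k}{16\Lambda^{3/2}\sqrt n}.$$

For small $\epsilon$, this contradicts $g_C(x)>b$. Hence $\log L_C>k/4$. ∎

Propositions 7 and 8 determine the order of the exponent.

**Theorem 2.** *For a typical instance and every $\eta\in[0,1]$, both $L_C$ and $T_C$ equal*

$$\exp\Big(\Theta\Big(\frac{n}{1+\eta\sqrt n}\Big)\Big).$$

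The same proofs apply if $x_j^2$ in $g_C$ is replaced by $x_j^r$ for a fixed $r\in(1,2]$, because $(r-1)y(1-y)\le y-y^r\le y(1-y)$ on $[0,1]$. Among the exponents $r\in[1,2]$, only the non-convex relaxation $r=1$ gives polynomial trees.

## 5. Tree size for the polyhedral relaxation

The function $F$ is submodular, and $g_P$ is its Lovász extension. Thus $g_P$ is positively homogeneous, and $g_P(x)$ is the minimum of $\mathbb EF(S)$ over all random sets $S$ with marginals $x$ (Lovász, 1983). The minimum is attained by the *level sets* $\{j:x_j>y\}$ with $y$ uniform on $[0,1)$.

It follows that $z_P=\max\{\mathbb E\,c(S):\mathbb EF(S)\le b\}$, which is a linear program over distributions. By duality, there is $\mu\ge0$ such that

$$z_P=\mu b+H^\star,\qquad\text{where }H(S)=c(S)-\mu F(S)\text{ and }H^\star=\max_{S\subseteq N}H(S).$$

Fix an optimal solution $x^\star$ of the polyhedral relaxation. By complementary slackness, all its level sets maximize $H$. The smallest of them is $S_1=\{j:x_j^\star=1\}$, and the largest is $S_2=\{j:x^\star_j>0\}$.

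Since $F(S_1)\le b<F(N)$, there is an item $j\notin S_1$. The inequality $H(S_1\cup\{j\})\le H(S_1)$ gives $c_j\le\mu(a_j+\sqrt{s_j})$, so $\mu=\Omega(1)$. In particular, $g_P(x^\star)=b$ and $F(S_2)\ge b$.

### 5.1. Polynomial-size trees away from the subset-sum case

Let $S$ be a nonempty set, $\tau=\sqrt{s(S)}$ and $u=u(\mu,\tau)$. By (1), we have $H(S')\ge c(S')-\mu\ell_\tau(\mathbf 1_{S'})$ for all $S'\subseteq N$, with equality at $S'=S$. Maximizing over $S'$ gives the first of the following bounds, and $\tau=O(\sqrt n)$ gives the second:

$$D_u(\mathbf 1_S)\le H^\star-H(S),\qquad\|u\|\ge\mu\max\{\eta,1/(2\tau)\}=\Omega(h). \tag{4}$$

**Proposition 9.** $T_P\le n^{O(1)}\exp\big(O\big(\sqrt{n(z_P-z_{OPT})/h}\big)\big)$.

*Proof.* Let $\hat x$ solve the relaxation at a node with bound at least $z_{OPT}$. The average of $H$ over its level sets is

$$c\cdot\hat x-\mu g_P(\hat x)\ge z_{OPT}-\mu b=H^\star-(z_P-z_{OPT}).$$

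Some level set $S$ therefore has $H^\star-H(S)\le z_P-z_{OPT}$, and $\mathbf 1_S$ respects the fixings of the node. If $S$ is nonempty, use (4). If it is empty, then $D_u(\mathbf 1_S)=0$ for $u=(-1,0,0)$. In both cases, Proposition 3 applies with $\Delta=O((z_P-z_{OPT})/h)$. ∎

**Proposition 10.** *There is a constant $t_1$ such that $\eta\ge t_1/\sqrt n$ implies $z_P-z_{NC}=O(n^{-3/2}\log^2n)$.*

*Proof.* Let $k=|S_2\setminus S_1|$, $\tau=\sqrt{s(S_2)}$ and $u=u(\mu,\tau)$. Since $F(S_2)\ge b$, we have $\tau=\Theta(\sqrt n)$. The linearization error (1) at $S_1$ is

$$E=\frac{(\tau-\sqrt{s(S_1)})^2}{2\tau}\le\frac{(\Lambda k)^2}{2\tau^3}=O(k^2n^{-3/2}).$$

By (4), $D_u(\mathbf 1_{S_2})=0$, so $u\cdot v_j\ge0$ for all $j\in S_2$. The equation $H(S_1)=H(S_2)$ can thus be written as

$$\sum_{j\in S_2\setminus S_1}|u\cdot v_j|=\mu E. \tag{5}$$

Let $C$ be the constant of Proposition 1, and suppose that $k\ge4C\log n$. Then at most $k/2$ items are within distance $k/(4Cn)$ of $u^\perp$. Since $\|u\|\ge\mu\eta$, the left-hand side of (5) is at least $\mu\eta k^2/(8Cn)$. This forces $\eta=O(n^{-1/2})$, which a large $t_1$ excludes. Hence $k=O(\log n)$ and $E=O(n^{-3/2}\log^2n)$.

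The error (1) is at most $E$ at every level set of $x^\star$. Averaging over the level sets gives $g_{NC}(x^\star)\le\ell_\tau(x^\star)\le b+E$. The point $(1-E/(a\cdot x^\star))x^\star$ therefore belongs to $\mathcal P_{NC}$, and its profit is at least $z_P-\Lambda^2E$. ∎

Combining Propositions 6, 9 and 10 gives the next theorem.

**Theorem 3.** *For a typical instance with $\eta\ge t_1/\sqrt n$, we have $T_P\le n^{O(1)}$.*

### 5.2. Exponential-size trees near the subset-sum case

We now assume that $\eta\sqrt n\to t\in[0,\infty)$, and we let constants depend on $t$ as well. Define the compact convex set

$$Z=\{\mathbb E[\chi(v_1)v_1]:\chi:V\to[0,1]\text{ measurable}\}\subset\mathbb R^3$$

and the function

$$\varphi(\gamma)=\min\{t(\omega_2-\omega_1)+\sqrt{\omega_3}:\omega\in Z,\ \omega_1=\gamma\,\mathbb Ec_1\},\qquad\gamma\in[0,1].$$

Let $\check\varphi$ be the convex envelope of $\varphi$ on $[0,1]$, and put $\Gamma_t=\varphi(\beta)-\check\varphi(\beta)\ge0$.

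**Proposition 11.** *The ratio $(z_P-z_{OPT})/\sqrt n$ converges in probability to $\Gamma_t$.*

*Proof.* Let $Z_n=\{\frac1n\sum_jx_jv_j:x\in[0,1]^n\}$. Define $\varphi_n$ in the same way as $\varphi$, with $Z_n$, $\eta\sqrt n$ and $c(N)/n$ in place of $Z$, $t$ and $\mathbb Ec_1$.

The support functions $\frac1n\sum_j(u\cdot v_j)^+$ of $Z_n$ are uniformly Lipschitz. By the law of large numbers, they converge uniformly on the sphere to the support function of $Z$. Hence $Z_n\to Z$ in Hausdorff distance, in probability.

A point of $Z$ can be moved toward $0$ or toward $\mathbb Ev_1$ until its first coordinate takes any prescribed value in $[0,\mathbb Ec_1]$. The other coordinates change by at most $\Lambda^2$ times as much as the first. The analogous statement holds for $Z_n$. Thus $\varphi$ and $\varphi_n$ are continuous, and $\varphi_n\to\varphi$ uniformly in probability. The same follows for their convex envelopes.

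By construction,

$$\min\{g_{NC}(x):c\cdot x=\gamma c(N),\ x\in[0,1]^n\}=\gamma c(N)+\sqrt n\,\varphi_n(\gamma).$$

The function $g_{NC}$ is concave and agrees with $F$ at binary points, so $g_P$ is its convex envelope on the cube. Taking the convex envelope commutes with minimizing over the fibers of a linear map. The same identity therefore holds with $g_P$ and $\check\varphi_n$.

In either case, the optimal value of the relaxation is $\gamma c(N)$ for a $\gamma$ at which the right-hand side equals $b$. Since $b=\beta c(N)+O(\sqrt n)$ and $\varphi_n=O(1)$, this $\gamma$ tends to $\beta$. Consequently, in probability,

$$z_{NC}=b-(\varphi(\beta)+o(1))\sqrt n,\qquad z_P=b-(\check\varphi(\beta)+o(1))\sqrt n .$$

Proposition 6 allows us to replace $z_{NC}$ by $z_{OPT}$. ∎

**Proposition 12.** *Fix $\delta>0$. If $z_P-z_{OPT}\ge\delta\sqrt n$, then $L_P\ge\exp(\Omega(n))$, with a constant that also depends on $\delta$.*

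*Proof.* Let $p=(1-\delta\sqrt n/(2z_P))x^\star$. From $g_P(x^\star)=b$ and $\eta=O(n^{-1/2})$, we obtain $z_P=b+O(\sqrt n)$. By homogeneity,

$$c\cdot p\ge z_{OPT}+\delta\sqrt n/2,\qquad g_P(p)\le b-\delta\sqrt n/3 .$$

Let $X$ have independent binary coordinates with means $p_j$, and let $\mathcal E=\{|c\cdot X-c\cdot p|\le\delta\sqrt n/6\}$. The variance of $c\cdot X$ is at most $\Lambda^2n/4$. We have $\mathbb P(\mathcal E)=\Omega(1)$, by Chebyshev's inequality if this variance is at most $\delta^2n/72$, and by the Berry–Esseen theorem otherwise.

Proposition 4 with $K=N$ gives a point $x$ with $g_P(x)>b$ and $c\cdot(x-p)\le\delta\sqrt n/6$. By the Cauchy–Schwarz inequality, it also satisfies

$$\|x-p\|_1^2\le\tfrac n2(\log L_P+O(1)). \tag{6}$$

By subadditivity and concavity of the square root,

$$g_P(x)-g_P(p)-a\cdot(x-p)\le\int_0^1\sqrt{s(\{j:p_j\le y<x_j\})}\,dy\le\sqrt{\Lambda\|x-p\|_1}.$$

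Since $|a_j-c_j|\le\eta\Lambda$, we obtain

$$\frac{\delta\sqrt n}{3}<g_P(x)-g_P(p)\le\frac{\delta\sqrt n}{6}+\eta\Lambda\|x-p\|_1+\sqrt{\Lambda\|x-p\|_1}.$$

As $\eta=O(n^{-1/2})$, this implies $\|x-p\|_1=\Omega(n)$. Inequality (6) then gives $\log L_P=\Omega(n)$. ∎

Propositions 9, 11 and 12, together with $T_P<2^{n+1}$, yield the following dichotomy.

**Theorem 4.** *Let $\eta\sqrt n\to t\in[0,\infty)$. If $\Gamma_t>0$, then $L_P$ and $T_P$ equal $\exp(\Theta(n))$ with probability $1-o(1)$. If $\Gamma_t=0$, then both are at most $\exp(o(n))$ with probability $1-o(1)$.*

For subset-sum instances, there is a simple test for the first case. When $t=0$, we have $\varphi(0)=0$ and $\varphi(1)=\sqrt{\mathbb Es_1}$, so $\check\varphi(\beta)\le\beta\sqrt{\mathbb Es_1}$. For every $\theta\ge0$ and $\chi\in[0,1]$, we also have $\chi s_1\ge\theta\chi c_1-(\theta c_1-s_1)^+$. Hence $\Gamma_0>0$ whenever

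$$\theta\beta\,\mathbb Ec_1-\mathbb E(\theta c_1-s_1)^+>\beta^2\,\mathbb Es_1\qquad\text{for some }\theta\ge0. \tag{7}$$

Taking $\theta=\Lambda^{-2}$ shows that (7) holds for every density $f$ when $\beta<\Lambda^{-4}$. It also holds in the following standard setting.

**Example 1.** Let $c_j=a_j$ be uniform on $[1,100]$, and let $\sigma_j=\zeta_ja_j$ with $\zeta_j$ independent and uniform on $[0.1,0.2]$. This is the subset-sum generator used by Kim and Lee (2024), with real instead of integer means. We take $\beta=1/2$, as in Ryu and Park (2021). The unused coordinate $d_j$ may be independent and uniform on $[1,100]$.

Condition (7) is invariant under scaling of $s$, so we may take $s_j=\zeta_j^2c_j^2$. Then $\mathbb Ec_1=50.5$, $\mathbb Es_1=3367\cdot7/300<78.6$, and

$$\mathbb E(c_1-s_1)^+\le\frac1{99}\,\mathbb E\int_0^{\zeta_1^{-2}}(y-\zeta_1^2y^2)\,dy=\frac{\mathbb E\zeta_1^{-4}}{594}=\frac{8750}{1782}<4.92 .$$

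For $\theta=1$, the left-hand side of (7) exceeds $20.3$, and the right-hand side is below $19.7$.

Thus, for every fixed $\rho\in(1/2,1)$, the following holds with probability $1-o(1)$. Every tree based on the convex or polyhedral relaxation has $\exp(\Omega(n))$ leaves, even with arbitrary disjunctions and an optimal incumbent. With the non-convex relaxation, best-bound search creates $n^{O(1)}$ nodes under every variable-branching rule.

## 6. Conclusion

We compared the three relaxations of the CKP by the branch-and-bound trees they produce on random instances. The convex relaxation requires at least $\exp(\Omega(\sqrt n))$ nodes throughout our model. The polymatroid inequalities restore polynomial trees when profits and mean weights are sufficiently different, but they can leave exponential trees near the subset-sum case. The non-convex relaxation gives polynomial trees over the whole range.

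These results are asymptotic. We have not optimized the degree of the polynomial or performed computational tests. The model requires a density, so it excludes small integer data and the strongly correlated class, in which $c_j-a_j$ is a positive constant. The tree sizes for those classes remain to be determined, as does the precise size in Theorem 4 when $\Gamma_t=0$.
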